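\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GW}{\mathbf{GW}}
\newcommand{\Calc}{\mathcal{C}_{\mathrm{GW}}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Diam}{\lozenge}
\newcommand{\cmp}{\mathrel{\blacktriangledown}}
\newcommand{\Atp}{\mathrm{At}^{+}}
\newcommand{\proves}{\vdash_{\mathrm{GW}}}

\title{A Local Completeness Proof for\\ G\"odel Modal Logic Over Witnessed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the refutation calculus of Ferrari, Fiorentini,
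Giardini and Rodriguez is terminating, sound and complete for $\GW$, the G\"odel
modal logic of witnessed models, and that it yields finite rational
countermodels. The proof reads the accessibility terms of the calculus as free
variables. An open leaf is then satisfied in a model without edges, and each
modal step of the search is undone by adding one world, so no truth lemma for
branches is needed. This characterizes derivability for all finite inputs. It
gives completeness for the usual semantics on finite inputs without
accessibility terms, which include all validity queries. This restriction cannot
be dropped.
\end{abstract}

\section{Introduction}

In G\"odel modal logics, formulas and accessibility take degrees in $[0,1]$, and
$\Box$ and $\Diam$ are computed as an infimum and a supremum. The basic systems
were studied by Caicedo and Rodr\'iguez~\cite{CR10,CR15}, who showed that the
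finite model property fails for this semantics. A model is \emph{witnessed} when
all these infima and suprema are attained, and $\GW$ is the logic of such models.

Witnessed models have been used in several decision procedures.
H\'ajek~\cite{Hajek} reduced concept satisfiability and validity in witnessed
fuzzy description logic to propositional reasoning, obtaining finite models.
B\'ilkov\'a, Frittella and Kozhemiachenko~\cite{BFK22,BFK23} designed constraint
tableaux for paraconsistent G\"odel modal logics over finitely branching frames.
Building on~\cite{BFK22}, Ferrari, Fiorentini and Rodriguez~\cite{FFR} gave a
calculus for witnessed models with two-valued accessibility. Together with
Giardini~\cite{FFGR}, they then introduced the calculus $\Calc$ for $\GW$. Their
main result is that $\Calc$ is sound and complete, that proof search terminates,
and that every formula outside $\GW$ has a finite rational countermodel, which
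can be extracted from a failed search.

The central step of~\cite{FFGR} is a truth lemma: a model read off the end of a
saturated branch satisfies every constraint occurring anywhere on the branch. It
is proved by induction on constraints, with a second pass through the rules
after the one for soundness. In the modal case, each edge is traced back to the
step that created it, to show that all the relevant constraints were already
present there. The history is needed because an open leaf, taken by itself, may
be unsatisfiable (Remark~\ref{rem:R}).

In this paper we remove that lemma by changing the notion of satisfiability. We
let a term $R(w,w')$ denote an arbitrary number, unrelated to the accessibility
relation of the model. The query $w:\varphi<1$ contains no such term, so its
meaning is unaffected. But now every open leaf holds in a model with no edges,
and every step of the search is invertible on its own: a modal step is undone by
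copying one world and giving the copy one more edge (Lemma~\ref{lem:modal}).
Completeness follows at once (Theorem~\ref{thm:main}).

The calculus and the search strategy are exactly those of~\cite{FFGR}. The
soundness argument and the idea of measuring each label separately also come
from there. Accessibility atoms are already treated as propositional variables
in H\'ajek's reduction, and building a countermodel from the leaves by adding
new roots is customary for unlabelled calculi~\cite{Fitting,PD}. Our
contribution is the observation that the first device makes the second available
for the labelled calculus $\Calc$, one rule at a time.

Two details of~\cite{FFGR} need correction. Its completeness statement for
multisets of constraints allows terms $R(w,w')$ on right-hand sides, and it is
false in that generality (Remark~\ref{rem:R}). We prove it for all finite
multisets without such terms, and we characterize derivability exactly for the
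others. Also, its termination measure can increase under two of the rules, so we
use a different one (Remark~\ref{rem:weight}). To cover the complexity result
of~\cite{FFGR} too, we include a proof that $\GW$ is PSPACE-complete. That proof
follows the known method and is not used for the main theorem.

\section{Basic Definitions}

The language has countably many propositional variables, the constant $\bot$,
the connectives $\land,\lor,\to$ and the modalities $\Box,\Diam$. We write
$\neg\alpha$ for $\alpha\to\bot$. On $[0,1]$, the operations $\land$ and $\lor$
are minimum and maximum, and $a\to b$ is $1$ if $a\le b$ and $b$ otherwise.

A \emph{G-model} $\M=\langle W,R,e\rangle$ consists of a nonempty set $W$, a map
$R:W\times W\to[0,1]$, and a value $e(x,p)\in[0,1]$ for each world $x$ and
variable $p$. We put $e(x,\bot)=0$, evaluate $\land,\lor,\to$ at each world by
the operations above, and set
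\[
e(x,\Box\alpha)=\inf_{y\in W}\bigl(R(x,y)\to e(y,\alpha)\bigr),\qquad
e(x,\Diam\alpha)=\sup_{y\in W}\bigl(R(x,y)\land e(y,\alpha)\bigr).
\]
We call $\M$ a \emph{GW-model} if each of these infima and suprema is attained
at some $y$, a \emph{witness}. This is automatic when $W$ is finite. We call
$\M$ \emph{discrete} if $W$ is finite and $R$ and $e$ take finitely many values,
all rational. A \emph{countermodel} for $\varphi$ is a model with
$e(x,\varphi)<1$ for some $x$. The logic $\GW$ consists of the formulas with no
countermodel among the GW-models.

We use two elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Since $0\to a=1$ and $0\land a=0$, pairs with $R(x,y)=0$ do not
affect modal values. Hence, by induction on formulas, adding worlds that every
old world accesses with degree $0$ changes no value at an old world.
\item\label{F2} Let $\{0,1\}\subseteq Q\subseteq[0,1]$. Then $Q$ is closed under
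$\land,\lor,\to$, and a strictly increasing map $Q\to[0,1]$ fixing $0$ and $1$
commutes with these operations. If $Q$ is countable, there is such a map with
rational values.
\end{enumerate}

The following embedding of the classical modal logic $\mathbf K$ uses the
translation of Metcalfe and Olivetti~\cite{MO09,MO11}. It is needed only for
PSPACE-hardness.

\begin{lemma}\label{lem:K}
Let $\alpha$ be $\Diam$-free, and obtain $\alpha^*$ by substituting $\neg\neg p$
for each variable $p$. Then $\alpha\in\mathbf K$ iff $\alpha^*\in\GW$.
\end{lemma}

\begin{proof}
Turn a G-model into a Kripke model by rounding all positive values $R(x,y)$ and
$e(x,p)$ up to $1$. By induction, $e(x,\alpha^*)$ is the classical truth value
of $\alpha$ at $x$. For $\Box$, note that if $b\in\{0,1\}$, then $r\to b$ is $0$
when $r>0$ and $b=0$, and is $1$ otherwise. Every Kripke model arises in this
way from a GW-model, namely itself.
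\end{proof}

\section{The Calculus $\Calc$}

We first recall the calculus of~\cite{FFGR}. Fix a countably infinite set of
\emph{labels} $w,w',v,\dots$. \emph{Atomic terms} $t$ and \emph{terms} $u$ are
given by
\begin{align*}
t&::=0\mid 1\mid w:p\mid w:\bot\mid R(w,w'),\\
u&::=t\mid w:\varphi\mid R(w',w)\land w:\varphi\mid R(w',w)\to w:\varphi .
\end{align*}
A \emph{constraint} is an expression $u\cmp t$ with
${\cmp}\in\{<,\le,>,\ge\}$. It is \emph{atomic} if $u$ is atomic. Otherwise $u$
contains exactly one expression $w:\varphi$, and $w$ is \emph{the label} of the
constraint. The letters $\Gamma,\Delta$ denote multisets of constraints, and
$\Gamma$ is \emph{$R$-free} if no term $R(w,w')$ occurs in it.

We write $\lhd$ for either of $<,\le$ and $\rhd$ for either of $>,\ge$. The
\emph{modal} constraints are of two kinds:
\[
\text{\emph{existential}: }\ w:\Box\alpha\lhd t,\quad w:\Diam\alpha\rhd t;
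\qquad\quad
\text{\emph{universal}: }\ w:\Box\alpha\rhd t,\quad w:\Diam\alpha\lhd t.
\]
The \emph{instance} $\theta^v$ of a modal constraint $\theta$ at a label $v$ is
defined by
\[
(w:\Box\alpha\cmp t)^v=\bigl(R(w,v)\to v:\alpha\cmp t\bigr),\qquad
(w:\Diam\alpha\cmp t)^v=\bigl(R(w,v)\land v:\alpha\cmp t\bigr).
\]
The set $\Atp(\Gamma)$ consists of the atomic constraints of $\Gamma$, the
constraint $1>t$ for each $w:\Box\alpha>t$ in $\Gamma$, and the constraint $0<t$
for each $w:\Diam\alpha<t$ in $\Gamma$. A \emph{solution} of $\Atp(\Gamma)$
assigns rationals in $[0,1]$ to all terms $w:p$ and $R(w,w')$ so that these
constraints hold, with $w:\bot$ read as $0$.

\begin{figure}[t]
\hrule\medskip
\textbf{Axiom.} Rule $\mathrm{Ax}$ has no premises and concludes any $\Gamma$
such that $\Atp(\Gamma)$ has no solution.

\medskip
\textbf{Connective rules.} The conclusion is $\chi,\Delta$. There is one premise
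$\Sigma,\Delta$ for each alternative $\Sigma$ listed for $\chi$.
\[
\begin{array}{l@{\qquad}l@{\qquad\qquad}l@{\qquad}l}
\chi&\text{alternatives}&\chi&\text{alternatives}\\\hline
A\land B\rhd t& A\rhd t,\ B\rhd t& A\to B<t& A>B,\ B<t\\
A\land B\lhd t& A\lhd t\ \mid\ B\lhd t& A\to B\le t& t\ge1\ \mid\ A>B,\ B\le t\\
A\lor B\lhd t& A\lhd t,\ B\lhd t& A\to B\rhd t& A\le B,\ 1\rhd t\ \mid\ B\rhd t\\
A\lor B\rhd t& A\rhd t\ \mid\ B\rhd t&&
\end{array}
\]

\textbf{Modal rules.} For $\chi$ existential with label $w$, and $v$ a new label:
\[
\frac{\chi^v,\quad\{\theta^v\mid\theta\in\Delta\text{ is universal with label }w\},\quad\Delta}
     {\chi,\ \Delta}
\]
\hrule
\caption{The calculus $\Calc$. ``New'' means not occurring in the conclusion.}
\label{fig:calc}
\end{figure}

The rules are shown in Fig.~\ref{fig:calc}. There, $A\star B$ stands either for
$w:\alpha\star\beta$, with $A=w:\alpha$ and $B=w:\beta$, or for
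$R(w',w)\star w:\beta$, with $A=R(w',w)$ and $B=w:\beta$. Since right-hand sides
must be atomic, comparisons of $A$ with $B$ are written as follows.
\begin{itemize}
\item If $A=R(w',w)$, then $A>B$ and $A\le B$ are written $B<A$ and $B\ge A$.
\item If $A=w:\alpha$ and $B$ is not atomic, we take a new variable $q$, put
$c=w:q$, and replace
\begin{equation}\label{eq:fresh}
(A>B,\ B\lhd t)\ \text{ by }\ (A>c,\ B\le c,\ c\lhd t),\qquad
(A\le B)\ \text{ by }\ (A\le c,\ B\ge c).
\end{equation}
\end{itemize}
With these conventions, the seven schemes expand to exactly the ten
propositional rules and five $R$-rules of~\cite[Figs.~5 and~6]{FFGR}. We write
$\proves\Gamma$ if $\Gamma$ has a derivation.

Let $\M=\langle W,R,e\rangle$ be a GW-model. A \emph{loose interpretation} $\I$
in $\M$ sends each label to a world and \emph{each term $R(w,w')$ to an
arbitrary number in $[0,1]$}. It extends to all terms by $\I(0)=0$, $\I(1)=1$ and
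\[
\I(w:\varphi)=e(\I(w),\varphi),\qquad
\I\bigl(R(w',w)\star w:\varphi\bigr)=\I(R(w',w))\star\I(w:\varphi).
\]
The pair $(\M,\I)$ is a \emph{realization} of $\Gamma$ if $\I(u)\cmp\I(t)$ for
every $u\cmp t$ in $\Gamma$. It is \emph{discrete} if $\M$ is discrete and all
the numbers $\I(R(w,w'))$ are rational.

The usual relation $\M\models\Gamma$ of~\cite{FFGR} asks for a realization
$(\M,\I)$ that also satisfies $\I(R(w,w'))=R(\I(w),\I(w'))$ for all $w,w'$.
Values of terms absent from $\Gamma$ can be reset freely, so
\begin{equation}\label{eq:free}
\text{for $R$-free $\Gamma$,}\qquad
\M\models\Gamma\quad\text{iff}\quad(\M,\I)\text{ realizes $\Gamma$ for some }\I.
\end{equation}

\begin{lemma}\label{lem:conn}
Consider an application of a connective rule.
\begin{enumerate}[label=(\roman*)]
\item Every realization of a premise is a realization of the conclusion.
\item If the conclusion has a realization, then so does some premise.
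\end{enumerate}
\end{lemma}

\begin{proof}
For numbers $A,B,t\in[0,1]$, each $\chi$ in the table is equivalent to the
disjunction of its alternatives. For $\land$ and $\lor$ this is clear. For
$\to$, both sides reduce to $1\cmp t$ when $A\le B$, and to $B\cmp t$ when $A>B$.

In~\eqref{eq:fresh}, each replacement implies what it replaces, which gives~(i).
The converse holds when $c$ has the value of $B=w:\beta$. So for~(ii), if a new
variable $q$ is used, redefine $e(x,q)$ as $e(x,\beta)$ at every world $x$. This
does not affect the conclusion. The model stays witnessed, since each formula
$\psi$ now takes the former values of $\psi[\beta/q]$.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
If $\proves\Gamma$, then $\Gamma$ has no realization. In particular,
$\M\not\models\Gamma$ for every GW-model $\M$.
\end{proposition}

\begin{proof}
We use induction on the derivation. A realization of $\Gamma$ satisfies
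$\Atp(\Gamma)$, because all values lie in $[0,1]$. By~\ref{F2} it yields a
solution. This settles $\mathrm{Ax}$, and Lemma~\ref{lem:conn}(ii) settles the
connective rules.

Suppose that $(\M,\I)$ realizes the conclusion $\chi,\Delta$ of a modal rule.
Let $x=\I(w)$, and let $y$ be a witness at $x$ for the modal formula of $\chi$.
Reset $\I(v)=y$ and $\I(R(w,v))=R(x,y)$. Then $\Delta$ still holds as $v$ is
new, and $\chi^v$ holds by the choice of $y$. Each universal $\theta$ with label
$w$ implies $\theta^v$, since $e(x,\Box\beta)\le R(x,y)\to e(y,\beta)$ and
$e(x,\Diam\beta)\ge R(x,y)\land e(y,\beta)$. So the premise has a realization,
contrary to the induction hypothesis.
\end{proof}

\begin{proposition}[Strong termination]\label{prop:term}
Every sequence of backward rule applications starting from a finite multiset is
finite.
\end{proposition}

\begin{proof}
Put $|p|=|\bot|=0$, $|\alpha\star\beta|=|\alpha|+|\beta|+1$ and
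$|\Box\alpha|=|\Diam\alpha|=2|\alpha|+2$. A non-atomic constraint has
\emph{weight} $|\varphi|$ if its left side is $w:\varphi$, and $2|\varphi|+1$ if
its left side is $R(w',w)\star w:\varphi$. Let $k_w$ be the total weight of the
non-atomic constraints with label $w$. We show that the natural number
$\sum_w(3^{k_w}-1)$ is smaller in each premise than in the conclusion.

A connective rule replaces a constraint of weight $|\alpha|+|\beta|+1$ or
$2|\beta|+1$. The non-atomic constraints it adds have the same label, and total
weight at most $|\alpha|+|\beta|$ or $2|\beta|$, respectively. So one $k_w$
decreases and the others are unchanged.

For a modal rule, let $k$ be the value of $k_w$ in the conclusion. In the
premise, $k_w<k$ because $\chi$ is removed, and $k_v<k$ because an instance
weighs one less than its original. Thus the summand $3^k-1$ is replaced by two
summands, each at most $3^{k-1}-1$.
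\end{proof}

\begin{remark}\label{rem:weight}
The factor $2$ accounts for the rules for $R(w',w)\to w:\beta\lhd t$, which
duplicate $w:\beta$. The weight in~\cite{FFGR} lacks this factor, and for
$\beta=\Box p$ these rules raise it from $3$ to $4$.
\end{remark}

We turn to completeness. As in~\cite{FFGR}, $\Gamma$ is \emph{plain} if all its
constraints are atomic or modal, and \emph{reduced} if it is the conclusion of
no rule. In a reduced $\Gamma$, all constraints are atomic or universal, and
$\Atp(\Gamma)$ has a solution.

\begin{lemma}\label{lem:leaf}
Every finite reduced multiset $\Gamma$ has a discrete realization.
\end{lemma}

\begin{proof}
Take a solution $\sigma$ of $\Atp(\Gamma)$ that vanishes on the terms $w:p$
absent from $\Gamma$. Let $W$ be a finite nonempty set of labels containing
those occurring in $\Gamma$, let $e(w,p)=\sigma(w:p)$, and let the accessibility
relation be identically $0$. Put $\I(w)=w$ for $w\in W$, interpret the other
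labels arbitrarily, and put $\I(R(w,w'))=\sigma(R(w,w'))$.

The atomic constraints hold. Every $\Box\alpha$ has value $1$ and every
$\Diam\alpha$ has value $0$, so the universal constraints read $1\rhd t$ or
$0\lhd t$. The non-strict ones are trivial, and the strict ones belong to
$\Atp(\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:modal}
Consider an application of a modal rule with a plain conclusion. If the premise
has a discrete realization, then so does the conclusion.
\end{lemma}

\begin{proof}
Let $(\M,\I)$ be a discrete realization of the premise. In the notation of
Fig.~\ref{fig:calc}, put $x=\I(w)$, $y=\I(v)$ and $r=\I(R(w,v))$. Add to $\M$ a
copy $x'$ of $x$ with an extra edge to $y$:
\[
e(x',p)=e(x,p),\qquad R(x',y)=R(x,y)\lor r,\qquad
R(x',z)=R(x,z)\ \text{ for old }z\ne y,
\]
and $R(z,x')=0$ for all $z$, including $x'$. The new model is discrete, and
by~\ref{F1} the old worlds keep their values. The identities
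$(a\lor r)\to b=(a\to b)\land(r\to b)$ and
$(a\lor r)\land b=(a\land b)\lor(r\land b)$ give
\begin{equation}\label{eq:copy}
\begin{aligned}
e(x',\Box\beta)&=e(x,\Box\beta)\land\bigl(r\to e(y,\beta)\bigr),\\
e(x',\Diam\beta)&=e(x,\Diam\beta)\lor\bigl(r\land e(y,\beta)\bigr).
\end{aligned}
\end{equation}
Let $\I'$ send $w$ to $x'$ and agree with $\I$ on the other labels and on all
terms $R(\cdot,\cdot)$, as a loose interpretation may. Every atomic term keeps
its value, and so does every term $w':\varphi$ with $w'\ne w$. Since the
conclusion $\chi,\Delta$ is plain, only its modal constraints $\theta$ with
label $w$ remain to be checked. By~\eqref{eq:copy}:
\begin{itemize}
\item an existential $\theta$ holds under $\I'$ iff $\theta$ \emph{or}
$\theta^v$ holds under $\I$;
\item a universal $\theta$ holds under $\I'$ iff $\theta$ \emph{and} $\theta^v$
hold under $\I$.
\end{itemize}
The premise supplies what is required: $\chi^v$, every member of $\Delta$, and
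$\theta^v$ for each universal $\theta\in\Delta$ with label $w$.
\end{proof}

A \emph{plain strategy} applies rules backward until every leaf is closed by
$\mathrm{Ax}$ or is reduced, and it applies modal rules only to plain multisets.
This condition never blocks the search, since a connective rule applies to any
multiset that is not plain.

\begin{theorem}[Completeness]\label{thm:main}
Let $\Gamma$ be a finite multiset of constraints.
\begin{enumerate}[label=(\roman*)]
\item Every plain strategy terminates on $\Gamma$ and yields either a derivation
or a discrete realization of $\Gamma$. Moreover, $\proves\Gamma$ iff $\Gamma$
has no realization.
\item Let $\Gamma$ be $R$-free. Then $\proves\Gamma$ iff $\M\not\models\Gamma$
for every GW-model $\M$. If a plain strategy fails to derive $\Gamma$, it yields
a discrete model $\M\models\Gamma$.
\item For every formula $\varphi$, we have $\varphi\in\GW$ iff
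$\proves w:\varphi<1$. If $\varphi\notin\GW$, then $\varphi$ has a discrete
countermodel. In particular, $\GW$ has the finite model property.
\end{enumerate}
\end{theorem}

\begin{proof}
The search tree is finitely branching, so it is finite by
Proposition~\ref{prop:term}. If it is not a derivation, it has a reduced leaf.
That leaf has a discrete realization by Lemma~\ref{lem:leaf}.
Lemmas~\ref{lem:conn}(i) and~\ref{lem:modal} pass this property from each node
to its parent, by explicit constructions, until $\Gamma$ is reached. With
Proposition~\ref{prop:sound}, this proves~(i). Now~(ii) follows
from~\eqref{eq:free}, and~(iii) is the case $\Gamma=\{w:\varphi<1\}$.
\end{proof}

\begin{example}
Let $\varphi=\Diam p\to\Box p$. The first step from $w:\varphi<1$ gives
$w:\Diam p>c$, $w:\Box p\le c$ and $c<1$, where $c=w:q$. Expanding the two modal
constraints in this order leads to the reduced leaf
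\[
R(w,v_1)>c,\quad v_1:p>c,\quad v_2:p<R(w,v_2),\quad v_2:p\le c,\quad c<1 .
\]
Give $c$ and $v_2:p$ the value $0$, and the other three unknowns the value $1$.
Lemma~\ref{lem:leaf} realizes the leaf on three isolated worlds.
Lemma~\ref{lem:modal} first adds a copy of $w$ that sees $v_2$, and then a copy
of that copy that also sees $v_1$. At this last world, $\Diam p$ has value $1$
and $\Box p$ has value $0$.
\end{example}

\begin{remark}\label{rem:R}
The hypothesis that $\Gamma$ is $R$-free cannot be removed from~(ii), even if
all constraints have the form $w:\varphi\cmp t$, as they do in~\cite{FFGR}. The
multiset
\[
w:\bot<R(w,v),\qquad v:p\le0,\qquad w:\Box p\ge1
\]
is reduced, hence underivable. No model satisfies it in the usual sense, because
the first two constraints force $w:\Box p$ to have value $0$. The proof
in~\cite{FFGR} uses the hypothesis tacitly, when it takes every term $R(w,v)$ in
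a leaf to have been introduced by a modal rule.
\end{remark}

Finally we treat complexity. As in~\cite{FFGR}, we run a depth-first search in
the style of Ladner~\cite{Ladner} over an exponentially large set of truth
values.

\begin{proposition}
Membership in $\GW$ is PSPACE-complete.
\end{proposition}

\begin{proof}
Validity in $\mathbf K$ is PSPACE-hard~\cite{Ladner}, so Lemma~\ref{lem:K} gives
the lower bound.

Let $S$ be the set of subformulas of $\varphi$, let $n$ be its cardinality, and
let $\{0,1\}\subseteq Q\subseteq[0,1]$. A \emph{type} is a map $f:S\to Q$ that
respects $\bot,\land,\lor,\to$. Every type is \emph{$0$-good}. A type $f$ is
\emph{$(k+1)$-good} if, for each $\psi\in S$ whose main connective is modal,
there are $r\in Q$ and a $k$-good type $g$ with
\[
f(\Box\alpha)\le r\to g(\alpha)\quad\text{for all }\Box\alpha\in S,\qquad
f(\Diam\alpha)\ge r\land g(\alpha)\quad\text{for all }\Diam\alpha\in S,
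\]
and with equality in the inequality for $\psi$. Induction on $k$ gives two facts.
\begin{enumerate}[label=(\alph*)]
\item In a $Q$-valued GW-model, the restriction of each $e(x,\cdot)$ to $S$ is
$k$-good. Indeed, take $r=R(x,y)$ and $g=e(y,\cdot)$, where $y$ witnesses $\psi$
at $x$.
\item If $f$ is $k$-good, there is a $Q$-valued tree model with at most $n^k$
worlds whose root agrees with $f$ on the formulas of $S$ of modal depth at most
$k$. Indeed, take a root that evaluates the variables in $S$ by $f$ and the
others by $0$. If $k>0$, attach to it, for each of the fewer than $n$ formulas
$\psi$, the tree for the corresponding $g$ by an edge of degree $r$. The
inequalities and equalities above give the modal formulas of depth at most $k$
the right values, and the other formulas follow because $f$ is a type.
\end{enumerate}
Apply (a) and (b) with $Q=[0,1]$ and $k=n$. If $\varphi\notin\GW$, we get a tree
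countermodel with at most $n^n$ worlds, in which edges and variables take fewer
than $N=(n+1)n^n$ nonzero values. By~\ref{F2}, we may move these values into
$Q=\{0,1/N,\dots,1\}$. For this $Q$, facts (a) and (b) show that
$\varphi\notin\GW$ iff some $n$-good type has $f(\varphi)<1$. A type occupies
$O(n^2\log n)$ bits. Testing the definition by exhaustive search needs recursion
depth $n$ and stores one triple $(\psi,r,g)$ per level, so it uses polynomial
space.
\end{proof}

\section{Conclusions and Future Work}

Once accessibility terms are read as variables, each step of a plain search in
$\Calc$ can be inverted without reference to earlier steps. This reading also
explains the axiom: the extra constraints in $\Atp(\Gamma)$ are what the strict
universal constraints say in a model without edges.

The proof of Theorem~\ref{thm:main} also covers the crisp variant proposed
in~\cite{FFGR}. There, models, solutions and loose interpretations must all give
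accessibility the values $0$ and $1$ only, and each construction in that proof
preserves this condition. Frame conditions such as reflexivity, symmetry and
transitivity are not preserved by the copying in Lemma~\ref{lem:modal}. We leave
open whether calculi for these logics admit an equally local proof.

\end{document}
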